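# GRADIENT ALIGNMENT RANKS ITS TASKS:

Claude

*Autonomous unpublished manuscript*

# A GRAM–SCHMIDT IMPLICIT BIAS IN MULTI-TASK LEARNING

## ABSTRACT

We determine which classifier is selected by gradient alignment, the multi-task learning (MTL) method that replaces the task gradients with the nearest orthonormal system. We consider $T$ separable linear tasks with positive partial correlations, such as tasks built from common and unique components. From almost every initialization, aligned descent settles on a ranking of the tasks and converges in direction to the sum of their Gram–Schmidt vectors in that order. For unit-norm tasks its margin is exactly $1/\sqrt{T}$, however much the tasks share. Interchangeable tasks give $T!$ distinct limits, and in each limit about $T/e$ tasks have a smaller margin than a task that was never trained on. The convergence is exact for one example per task, and holds up to a proportional error for small clusters of examples. The proof rests on an identity showing that the aligned direction field expands volume.

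## 1 INTRODUCTION

Multi-task learning (Caruana, 1997) fits one model to several tasks so that each can profit from what it shares with the others. A recurring obstacle is that one direction may dominate the system of task gradients. *Independent Component Alignment for Multi-Task Learning* (Anonymous, hereafter ICA; see also Senushkin et al., 2023) measures this by the condition number of the gradient matrix, called the dominance rate. It then replaces that matrix with a multiple of its polar factor, whose dominance rate is one. The method, now known as Aligned-MTL, is motivated by tasks that consist of a common component and a unique one.

Guarantees for an optimizer are broadly of two kinds. The first says that the loss or its gradient becomes small, and the analysis in ICA is of this kind. The second describes the *implicit bias*: which solution is reached when many fit the data. Only the second can tell whether tasks that are balanced at every step are still balanced at the end of training.

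This work asks that question for tasks with shared components, and the answer is negative. The polar factor treats tasks symmetrically, but its feedback with the losses breaks the symmetry. The losses separate into different orders of magnitude, and the polar factor turns into Gram–Schmidt orthogonalization, starting from the worst task. From then on, the worst task receives no help from any other.

We make three contributions. *(i)* We derive an exact formula for the divergence of the aligned direction. For unit-norm tasks, it is nonnegative everywhere if and only if no partial correlation is negative. *(ii)* We deduce the implicit bias of the discrete-time algorithm from almost every initialization, without assuming that its direction converges. *(iii)* We solve the equicorrelated case and find a transition at zero correlation: alignment maximizes the margin when the tasks conflict, and loses a factor of order $\sqrt T$ when they agree.

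## 2 RELATED WORK

Gradient-based MTL methods are mostly analyzed through convergence to Pareto-stationary points; Hu et al. (2026) give a general framework. Quinton & Rey (2024) show that an aligned step can conflict with an individual task. They also apply Aligned-MTL with every training example as its own task, which is the setting where our results are exact. The convergence proof in ICA uses a bound on the dominance rate at every iterate. We show that the algorithm itself can drive this rate to infinity.

On separable data, gradient descent (GD) with a small step converges in direction to the maximum-margin classifier, with loss $O(1/t)$ (Soudry et al., 2018). Steepest descent maximizes the margin in its own norm (Gunasekar et al., 2018). This includes spectral descent (Fan et al., 2025; Braun et al., 2026), which orthogonalizes the gradient of a matrix parameter rather than a system of task gradients. Other biases are known. Gunasekar et al. (2018) show that the limit of AdaGrad can depend on the initialization, and Li et al. (2026) compute the limit of per-sample normalized descent on an orthogonal data set. Closest to us, Baek et al. (2026) study a proxy for per-sample Adam that is the diagonal analogue of the aligned direction. For general data they describe its limit by a fixed-point condition, assuming that the directions of the iterates and of the updates converge. We know of no earlier characterization for alignment.

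Several of our tools are classical. The polar factor is the symmetric orthogonalization of Löwdin (1950). Its weighted form goes back to Carlson & Keller (1957), and its reduction to Gram–Schmidt under widely separated weights is familiar in quantum chemistry. Li (1997) gives perturbation bounds for it that do not depend on the weights. Our Gram matrices are inverse M-matrices (Dellacherie et al., 2014). Using a positive divergence to control almost all trajectories is the idea behind the density functions of Rantzer (2001).

## 3 PROBLEM FORMULATION AND NOTATION

We train a shared linear classifier $\theta\in\mathbb R^n$ on $T\ge2$ tasks. Task $i$ is a nonempty finite set $\mathcal X_i$ of examples, each multiplied by its label. The losses are

$$\mathcal L^i(\theta)=\sum_{x\in\mathcal X_i}\ell(\langle x,\theta\rangle),\qquad \mathcal L=\sum_{i=1}^T\mathcal L^i,\qquad \ell(z)=e^{-z}\ \text{ or }\ \log(1+e^{-z}).$$

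All examples of task $i$ lie within distance $\varepsilon\ge0$ of a *prototype* $x_i$, so $\varepsilon=0$ means one example per task. We assume that $X=(x_1,\dots,x_T)$ has independent columns, and write $K=X^\top X$ and $H=K^{-1}$. The *margin* of $\theta$ is $\min_i\langle x_i,\theta\rangle/\|\theta\|$.

Let $G=(\nabla\mathcal L^1,\dots,\nabla\mathcal L^T)$. Its dominance rate is $\mathcal D(G)=\sigma_{\max}(G)/\sigma_{\min}(G)$, and its polar factor is $\operatorname{polar}(G)=G(G^\top G)^{-1/2}$. *Aligned descent* is the $\theta$-aligned method of ICA with equal preferences and step size $\alpha>0$:

$$\theta_{t+1}=\theta_t+\alpha\,\sigma(\theta_t)\,u(\theta_t),\qquad \sigma=\sigma_{\min}(G),\qquad u=-\operatorname{polar}(G)\mathbf 1. \tag{1}$$

## 4 SPONTANEOUS RANKING OF TASKS

The mechanism is visible for two unit-norm examples at an angle $\phi$. Let $d_i=|\ell'(\langle x_i,\theta\rangle)|$, so that $d_1>d_2$ means that task 2 is ahead. The identity $M^{1/2}=(M+\sqrt{\det M}\,I)/\operatorname{tr}M^{1/2}$ for positive definite $2\times2$ matrices gives

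$$\langle x_2-x_1,u\rangle=\frac{(\cos\phi+\sin\phi-1)(d_1-d_2)}{\sqrt{d_1^2+d_2^2+2d_1d_2\sin\phi}},\qquad \langle x_2-x_1,-\nabla\mathcal L\rangle=(\cos\phi-1)(d_1-d_2).$$

The plain gradient always narrows the gap. The aligned direction widens it whenever $\phi$ is acute. For more tasks, we need the angles to remain acute after other tasks are projected out.

**Definition 1** (Cooperative tasks). *The prototypes are **cooperative** if $H_{ij}<0$ and $K_{ij}\le K_{ii}$ for all $i\ne j$.*

The first condition says that all partial correlations are positive. The second is automatic for prototypes of equal norm. The common-and-unique picture of ICA belongs to this class.

**Proposition 1.** *The following families, and all families sufficiently close to them, are cooperative.*

1. *$x_i=a_i\mu+b_i\xi_i$, where $\mu,\xi_1,\dots,\xi_T$ are orthonormal, $a_i,b_i>0$, and $a_i^2+b_i^2=1$.*
2. *$x_i=\sum_{A\ni i}z_A$, where the $z_A$ are nonzero and mutually orthogonal. Here $A$ ranges over a hierarchy of task groups: any two groups are nested or disjoint, and all singletons and the full set are groups.*

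### 4.1 ALIGNMENT EXPANDS VOLUME

Gradient flow on a convex loss contracts volume. On cooperative tasks, the aligned direction does the opposite. For $m\in\mathbb R^T$, put $d_i=e^{-m_i}$, $D=\operatorname{diag}(d_i)$ and $\Gamma=\Gamma(\tau)=(H+\tau^2D^2)^{-1}$. Define

$$J(m)=\frac4\pi\sum_{i\ne j}d_i^2d_j\int_0^\infty\tau^2\,\Gamma_{ij}\,(\Gamma_{ii}-\Gamma_{ij})\,d\tau,\qquad g(m)=\min_{i\ne j}|m_i-m_j|. \tag{2}$$

**Theorem 1.** *For the exponential loss and $\varepsilon=0$, we have $\operatorname{div}u(\theta)=J(X^\top\theta)$. Moreover:*

1. *For cooperative prototypes, $c\,e^{-g(m)}\le J(m)\le C\,e^{-g(m)}$, where $c,C>0$ depend only on $X$.*
2. *For unit-norm prototypes, $J\ge0$ everywhere if and only if $H_{ij}\le0$ for all $i\neq j$.*

Volume therefore grows exponentially for as long as any two tasks have comparable losses. Since $\|u\|=\sqrt T$, the volume that can be reached grows only polynomially. A typical trajectory must thus keep all its losses far apart nearly all the time.

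### 4.2 THE IMPLICIT BIAS

**Definition 2** (Gram–Schmidt direction). *A **ranking** is a permutation $\omega$ of the tasks. Let $q_1^\omega,\dots,q_T^\omega$ be the Gram–Schmidt orthonormalization of $x_{\omega(1)},\dots,x_{\omega(T)}$, and put*

$$u^\omega=q_1^\omega+\dots+q_T^\omega,\qquad \gamma_k^\omega=\langle x_{\omega(k)},u^\omega\rangle .$$

*The ranking is **consistent** if $\gamma_1^\omega\le\dots\le\gamma_T^\omega$.*

The prototype $x_{\omega(1)}$ is orthogonal to $q_2^\omega,\dots,q_T^\omega$. For a consistent ranking, the margin of $u^\omega$ is therefore $\|x_{\omega(1)}\|/\sqrt T$. We can now state the main result; all proofs are in App. B.

**Theorem 2.** *Assume the prototypes are cooperative. There are $c_0,\varepsilon_0,C>0$, depending only on $X$, such that the following holds for all $\varepsilon\le\varepsilon_0$ and $\alpha>0$. For Lebesgue-almost every $\theta_0$ with $\alpha\mathcal L(\theta_0)<c_0$, there is a consistent ranking $\omega$ with*

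$$\left\|\frac{\theta_t}{\|\theta_t\|}-\frac{u^\omega}{\sqrt T}\right\|\le C\varepsilon+O\!\left(\frac{\log\log t}{\log t}\right).$$

**Corollary 1.** *If in addition $\varepsilon=0$ and $\|x_i\|=1$ for all $i$, then the margin of $\theta_t$ tends to $1/\sqrt T$. Furthermore $1=\gamma_1^\omega<\gamma_T^\omega$, and*

$$\mathcal L^{\omega(k)}(\theta_t)=t^{-\gamma_k^\omega/\gamma_T^\omega+o(1)},\qquad \mathcal D(G(\theta_t))=t^{\,1-1/\gamma_T^\omega+o(1)}.$$

The value $1/\sqrt T$ is the best margin for mutually *orthogonal* unit vectors, so the worst task gains nothing from the shared structure. For comparison, suppose all correlations are at least $\rho>0$. The maximum margin equals the minimum of $\|Xp\|$ over probability vectors $p$. GD therefore attains at least $\sqrt{\rho+(1-\rho)/T}$, which stays bounded away from zero as $T$ grows.

## 5 INTERCHANGEABLE TASKS

We now take $\varepsilon=0$ and $K=(1-\rho)I+\rho\mathbf 1\mathbf 1^\top$, with $-1/(T-1)<\rho<1$. For $\rho>0$ we realize the tasks as $x_i=\sqrt\rho\,\mu+\sqrt{1-\rho}\,\xi_i$, with orthonormal $\mu,\xi_0,\dots,\xi_T$. The extra vector $x_0$ is a task from the same family that takes no part in training.

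**Theorem 3.** *There is $c_0>0$, depending only on $X$, such that the following holds when $\alpha\mathcal L(\theta_0)<c_0$.*

1. *If $\rho\le0$, then for every such $\theta_0$ the direction of $\theta_t$ tends to that of $X\mathbf 1$, the maximum-margin direction.*
2. *If $\rho>0$, the $T!$ vectors $u^\omega$ are distinct. For almost every such $\theta_0$, the direction of $\theta_t$ tends to that of $u^\omega$, where $\omega$ sorts the numbers $\langle x_i,\theta_0\rangle$ increasingly.*
3. *For fixed $\rho>0$ and $T\to\infty$,*
$$\gamma_T^\omega=\sqrt{1-\rho}\,\log T+O(1),\qquad \cos\angle(u^\omega,\mu)=\sqrt{\frac{1-\rho}{\rho}}\;\frac{\log T+O(1)}{\sqrt T}.$$
*The number of trained tasks with $\langle x_i,u^\omega\rangle<\langle x_0,u^\omega\rangle$ is $T/e+O(1)$.*

An arbitrarily small random initialization thus decides the final ranking. The exceptional null set cannot be removed, because the trajectory from $\theta_0=0$ stays symmetric. As tasks are added, GD recovers the common component $\mu$, while the aligned solution becomes orthogonal to it. Table 1 shows the size of the effect.

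Table 1: Limits for $T=40$ and $\rho=1/2$, evaluated from the formulas in App. B.

| Method | Margin | Cosine with $\mu$ | Total loss | Tasks below the unseen task |
|---|---|---|---|---|
| GD | 0.716 | 0.988 | $O(t^{-1})$ | 0 |
| Aligned descent | 0.158 | 0.590 | $\approx t^{-0.30}$ | 14 |

## 6 DISCUSSIONS AND CONCLUSIONS

We have shown that removing dominance from every step can create dominance over the course of training. On cooperative tasks, alignment expands volume (Sec. 4.1), which forces a ranking and a Gram–Schmidt limit (Sec. 4.2). The cause is that the polar factor depends on the lengths of the gradients. If the gradients in Sec. 5 are normalized before alignment, the direction is always $XK^{-1/2}\mathbf 1\propto X\mathbf 1$, and the effect disappears.

Our results concern linear models, full-batch gradients, equal preferences and an exact polar factor. They do not cover widely spread tasks, partial correlations of mixed sign, or implementations that discard small singular values. We make no claim about deep networks.

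## REPRODUCIBILITY STATEMENT

This work is theoretical and reports no experiments. App. B contains complete proofs.

## REFERENCES

- Anonymous. Independent component alignment for multi-task learning. Double-blind submission.
- B. Baek, M. Song, C. Yun. Implicit bias of per-sample Adam on separable data: Departure from the full-batch regime. *ICLR*, 2026.
- G. Braun, I. Hashimoto, M. Imaizumi. Overfitting of spectral gradient descent: How matrix geometry shapes generalization and implicit bias. arXiv:2609.32270, 2026.
- B. C. Carlson, J. M. Keller. Orthogonalization procedures and the localization of Wannier functions. *Phys. Rev.*, 1957.
- R. Caruana. Multitask learning. *Machine Learning*, 1997.
- C. Dellacherie, S. Martínez, J. San Martín. *Inverse M-Matrices and Ultrametric Matrices*. Springer, 2014.
- C. Fan, M. Schmidt, C. Thrampoulidis. Implicit bias of spectral descent and Muon on multiclass separable data. arXiv:2502.04664, 2025.
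- S. Gunasekar, J. Lee, D. Soudry, N. Srebro. Characterizing implicit bias in terms of optimization geometry. *ICML*, 2018.
- Z. Hu, K. Ho, Y. Yu. A unified framework for gradient aggregation in multi-objective optimization. *UAI*, 2026.
- J. Li, X. Tang, D. Zou. The implicit bias of steepest descent with mini-batch stochastic gradient. arXiv:2602.11557, 2026.
- R.-C. Li. Relative perturbation bounds for the unitary polar factor. *BIT*, 1997.
- P.-O. Löwdin. On the non-orthogonality problem connected with the use of atomic wave functions in the theory of molecules and crystals. *J. Chem. Phys.*, 1950.
- P. Quinton, V. Rey. Jacobian descent for multi-objective optimization. arXiv:2406.16232, 2024.
- A. Rantzer. A dual to Lyapunov's stability theorem. *Systems & Control Letters*, 2001.
- D. Senushkin, N. Patakin, A. Kuznetsov, A. Konushin. Independent component alignment for multi-task learning. *CVPR*, 2023.
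- D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, N. Srebro. The implicit bias of gradient descent on separable data. *JMLR*, 2018.

APPENDIX

## A NOTATION

| Symbol | Meaning |
|---|---|
| $c,\ C$ | positive constants depending only on $X$; they may change between lines |
| $c',\ C',\ O(\cdot)$ | may also depend on the examples, $\alpha$ and $\theta_0$ (only on $\rho$ in Theorem 3, part 3) |
| $Q(X,m)$ | $\operatorname{polar}(XD)$, where $D=\operatorname{diag}(e^{-m_i})$ |
| $S,\ Y$ | $S=(DKD)^{1/2}$ and $Y=Q^\top X=SD^{-1}$ |
| $\Psi$ | the update map $\theta\mapsto\theta+\alpha\sigma(\theta)u(\theta)$ |
| $\eta_t,\ s_t,\ \mathcal L_t$ | $\alpha\sigma(\theta_t)$, $\ \sum_{k<t}\eta_k$, $\ \mathcal L(\theta_t)$ |
| $\mathcal U$ | the open convex set $\{\theta:\alpha\mathcal L(\theta)<c_0\}$ |

## B PROOFS OF THEOREMS

**Synopsis.** Lemma 1 represents the polar factor as an integral, which yields Theorem 1. Lemmas 2–4 bound the divergence accumulated along a typical trajectory. Lemma 5 then prevents the ranking from changing on more than a small set of times.

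We use one standard fact throughout.

**(M)** *If $A$ is positive definite with nonpositive off-diagonal entries, then $A^{-1}$ is entrywise nonnegative and $(A^{-1})_{jj}\ge1/A_{jj}$. If all off-diagonal entries are negative, then $A^{-1}$ is entrywise positive.*

The signs follow from $A^{-1}=\lambda^{-1}\sum_k(I-A/\lambda)^k$ with $\lambda>\|A\|$. The diagonal bound is the Cauchy–Schwarz inequality.

### B.1 THE DIVERGENCE

**Lemma 1.** *The matrix $Y$ satisfies*

$$Y_{ji}=\frac2\pi\,d_j\int_0^\infty\Gamma_{ji}\,d\tau,\qquad \|e_j^\top\Gamma\|\le\frac{C}{1+\tau^2d_j^2}. \tag{3}$$

*The first and second derivatives of $Q(X',m)$ are bounded by $C$, for all $m$ and all $\|X'-X\|\le\sigma_{\min}(X)/2$. If $\omega$ sorts $m$ increasingly, then*

$$\|Q(X,m)\mathbf 1-u^\omega\|\le Ce^{-g(m)}. \tag{4}$$

*Proof.* Apply $M^{1/2}=\frac2\pi\int_0^\infty(M^{-1}+\tau^2I)^{-1}d\tau$ to $M=DKD$. The integrand is $D\Gamma D$, which gives the formula for $Y$. Both $\Gamma\preceq K$ and $\tau^2D^2\Gamma=I-H\Gamma$ are bounded, which gives the estimate in (3). It holds uniformly over the stated $X'$.

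We have $\partial_{m_k}\Gamma=2\tau^2d_k^2\,\Gamma e_ke_k^\top\Gamma=2\Gamma e_ke_k^\top(I-H\Gamma)$. A derivative in $X'$ gives $-\Gamma(\partial H)\Gamma$. Hence every first or second derivative of $\Gamma$ is $\Gamma$ times a bounded matrix. The corresponding derivatives of $d_j\Gamma_{ji}$ are bounded by $Cd_j/(1+\tau^2d_j^2)$, whose integral does not depend on $d_j$. This justifies differentiation under the integral and bounds the derivatives of $Y$. Since $X=QY$ and $Y^\top Y=K$, we have $Q=XHY^\top$, so the derivatives of $Q$ are bounded too.

For (4), relabel the tasks so that $\omega$ is the identity. Symmetry of $S$ gives $Y_{ji}=Y_{ij}d_j/d_i$, so $|Y_{ji}|\le Ce^{-g}$ for $j>i$. The upper triangular part $R$ of $Y$ has a positive diagonal and satisfies $\|R^\top R-K\|\le Ce^{-g}$. The Cholesky factor is a smooth function near $K$. For large $g$, the matrix $Y$ is therefore within $Ce^{-g}$ of the Cholesky factor of $K$, and $Q$ is within $Ce^{-g}$ of the Gram–Schmidt frame. For bounded $g$, (4) is trivial. $\square$

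*Proof of Theorem 1.* Here $u(\theta)=Q(X,X^\top\theta)\mathbf 1$, so $\operatorname{div}u=\sum_i\langle x_i,\partial_{m_i}Q\,\mathbf 1\rangle=\sum_{i,j}\partial_{m_i}Y_{ji}$. By (3),

$$\sum_i\partial_{m_i}Y_{ji}=\frac2\pi d_j\int_0^\infty\Big(-\Gamma_{jj}+2\tau^2\sum_id_i^2\,\Gamma_{ij}\Gamma_{ii}\Big)d\tau .$$

Since $\partial_\tau\Gamma=-2\tau\Gamma D^2\Gamma$ and $\tau\Gamma_{jj}\to0$ at infinity, integration by parts gives

$$\int_0^\infty\Gamma_{jj}\,d\tau=\int_0^\infty2\tau^2\sum_id_i^2\,\Gamma_{ij}^2\,d\tau .$$

Substituting and summing over $j$ proves

$$\sum_i\langle x_i,\partial_{m_i}Q(X,m)\mathbf 1\rangle=J(m). \tag{5}$$

*Upper bound.* Put $b=\max(d_i,d_j)$. By (3) and the symmetry of $\Gamma$, the $(i,j)$ term of (2) has absolute value at most

$$Cd_i^2d_j\int_0^\infty\frac{\tau^2\,d\tau}{(1+\tau^2d_i^2)(1+\tau^2b^2)}=\frac{C\pi\,d_id_j}{2b(d_i+b)}\le Ce^{-|m_i-m_j|}. \tag{6}$$

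*Lower bound.* Assume $H_{ij}\le0$ and $K_{ij}\le K_{ii}$ for all $i\ne j$. Fix $i$, let $E$ be the set of other indices, and put $h_j(\tau)=\Gamma_{ji}/\Gamma_{ii}$ for $j\in E$. The rows indexed by $E$ in $(H+\tau^2D^2)\Gamma e_i=e_i$ read

$$(H_{EE}+\tau^2D_E^2)\,h(\tau)=-H_{Ei}.$$

Consequently $h(0)-h(\tau)=H_{EE}^{-1}\tau^2D_E^2h(\tau)$. Applying (M) to both equations, and using $h_j(0)=K_{ij}/K_{ii}\le1$, gives

$$h_j\ge\frac{|H_{ij}|}{H_{jj}+\tau^2d_j^2},\qquad 1-h_j\ge\frac{\tau^2d_j^2\,h_j}{H_{jj}}. \tag{7}$$

Every integrand $\tau^2\Gamma_{ii}^2h_j(1-h_j)$ in (2) is therefore nonnegative.

For cooperative prototypes, choose $i\neq j$ with $d_i/d_j=e^{-g}$, and restrict the integral to $1/d_i\le\tau\le2/d_i$. There $\tau d_j\ge1$, so (7) gives $h_j\ge c/(\tau d_j)^2$ and $1-h_j\ge c$. Also $\Gamma_{ii}\ge1/(H_{ii}+4)$ by (M). The $(i,j)$ term is thus at least $c\,d_i/d_j$. This proves part 1 and the sufficiency in part 2.

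*Necessity.* Suppose $H_{12}>0$. Take $d_1=d_2=1$ and $d_k=N^k$ for $k\ge3$, and let $N\to\infty$. By (6), all terms other than $(1,2)$ and $(2,1)$ tend to zero. For each $\tau>0$, the leading $2\times2$ block of $\Gamma$ tends to the inverse of the leading block of $H+\tau^2I$. This inverse has positive diagonal entries and a negative off-diagonal entry. By (3) and dominated convergence, $J$ has a negative limit. $\square$

### B.2 THE TRAJECTORIES

For general tasks, define

$$d_i(\theta)=e^{-m_i(\theta)}=\sum_{x\in\mathcal X_i}|\ell'(\langle x,\theta\rangle)|,\qquad p_x=\frac{|\ell'(\langle x,\theta\rangle)|}{d_i},\qquad x_i(\theta)=\sum_{x\in\mathcal X_i}p_x\,x.$$

Then $G=-X(\theta)D$ and $u(\theta)=Q(X(\theta),m(\theta))\mathbf 1$, where $\|x_i(\theta)-x_i\|\le\varepsilon$. We take $\varepsilon_0\le\sigma_{\min}(X)/(2\sqrt T)$, so that Lemma 1 applies to $X(\theta)$. Lemmas 2 and 3 do not require cooperation.

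**Lemma 2.** *The functions $m$, $u$ and $\log\sigma$ are $C$-Lipschitz, and $c\min_id_i\le\sigma\le C\min_id_i\le C\mathcal L$. Moreover,*

$$\|\nabla m_i-x_i\|+|\operatorname{div}u-J(m)|\le C(\varepsilon+\mathcal L). \tag{8}$$

*At every point $\theta$ where $\sigma$ is differentiable, and for all $y$,*

$$\log\sigma(\theta+y)\le\log\sigma(\theta)+\langle\nabla\log\sigma(\theta),y\rangle+C\|y\|^2. \tag{9}$$

*Proof.* The function $\varphi=-\log|\ell'|$ equals $z$ or $\log(1+e^z)$. In both cases $0\le\varphi',\varphi''\le1$ and $1-\varphi'\le|\ell'|\le\ell$. Differentiation gives

$$\nabla m_i=\sum_xp_x\,\varphi'(\langle x,\theta\rangle)\,x,\qquad \nabla p_x=p_x\big(\nabla m_i-\varphi'(\langle x,\theta\rangle)\,x\big).$$

Thus $m(\theta)$ and $X(\theta)$ have first and second derivatives bounded by $C$, and $\|\nabla m_i-x_i\|\le\varepsilon+C\mathcal L$. The Jacobian of $x_i(\theta)$ is $\sum_x(x-x_i)\nabla p_x^\top$, whose norm is at most $C\varepsilon$. The chain rule, Lemma 1 and (5) now give (8) and the Lipschitz bound on $u$.

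The bounds on $\sigma$ hold because the singular values of $X(\theta)$ lie in $[c,C]$. For a unit vector $v$, the first and second derivatives of $Gv=-\sum_iv_id_i\,x_i(\theta)$ are bounded by $C\|Dv\|\le C\|Gv\|$. Hence $\log\|Gv\|$ has first and second derivatives bounded by $C$. As the minimum of these functions over $v$, the function $\log\sigma$ is $C$-Lipschitz. Where it is differentiable, its gradient agrees with that of a minimizing function, and Taylor's formula for the latter gives (9). $\square$

**Lemma 3.** *If $c_0$ is small enough, then $\Psi$ maps $\mathcal U$ into itself and $\Psi-\mathrm{id}$ is $\frac12$-Lipschitz on $\mathcal U$. Every trajectory in $\mathcal U$ satisfies $\eta_t\le1$, $\mathcal L_t\downarrow0$, $s_t=\Theta(\log t)$ and $\sum_t\eta_t(\eta_t+\mathcal L_t)<\infty$.*

*Proof.* On $\mathcal U$ we have $\eta:=\alpha\sigma\le Cc_0$. Almost everywhere, the Jacobian of $\Psi$ is

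$$\Psi'=I+\eta\big(u'+u\,\nabla\log\sigma^\top\big),\qquad \|\Psi'-I\|\le C\eta. \tag{10}$$

This gives the Lipschitz claim, since $\mathcal U$ is convex.

Operator monotonicity of the square root gives $S\succeq\sigma_{\min}(X(\theta))D$, where $S=(G^\top G)^{1/2}$. Also $-\langle\nabla\mathcal L,u\rangle=\mathbf 1^\top S\mathbf 1$. Since $\ell''\le|\ell'|$ and $m$ is Lipschitz, the Hessian of $\mathcal L$ along a step has norm at most $C\sum_id_i(\theta)$. Hence

$$\mathcal L(\Psi(\theta))\le\mathcal L(\theta)-\eta\big(\sigma_{\min}(X(\theta))-C\eta\big)\sum_id_i(\theta). \tag{11}$$

On $\mathcal U$ all products $\langle x,\theta\rangle$ are bounded below, so $\sum_id_i\ge c'\mathcal L$. For small $c_0$ we obtain $\mathcal L_{t+1}\le(1-c'\eta_t)\mathcal L_t$. This proves invariance, $\mathcal L_t\le\mathcal L_0e^{-c's_t}$ and $\sum_t\eta_t\mathcal L_t<\infty$. As $\eta_t\le C\alpha\mathcal L_t$, also $\sum_t\eta_t^2<\infty$.

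For $a>0$, the increments of $e^{as_t}$ are comparable to $\eta_te^{as_t}$. Therefore

$$\eta_t=O(e^{-as_t})\ \Rightarrow\ s_t\le\frac{\log t}{a}+O(1),\qquad \eta_t=\Omega(e^{-as_t})\ \Rightarrow\ s_t\ge\frac{\log t}{a}-O(1). \tag{12}$$

The first hypothesis holds with $a=c'$. The second holds with $a=C$, because $\log\sigma$ is Lipschitz and $\|\theta_t-\theta_0\|\le\sqrt T s_t$. Thus $s_t=\Theta(\log t)$ and $\mathcal L_t\to0$. $\square$

Call a function of $s\ge0$ **small** if it is at most $C\varepsilon s+C'\log(2+s)$.

**Lemma 4.** *For cooperative prototypes and almost every $\theta_0\in\mathcal U$, the sum $I_t=\sum_{k<t}\eta_kJ(m(\theta_k))$ is bounded by a small function of $s_t$.*

*Proof.* By Lemma 3, $\Psi$ is bi-Lipschitz onto its image, so preimages of null sets are null. For almost every $\theta_0$, the function $\sigma$ is therefore differentiable at every iterate. We use $\log\det(I+M)\ge\operatorname{tr}M-n\|M\|^2$, valid for $\|M\|\le\frac12$. Together with (8)–(10), it gives

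$$\log\det\Psi'(\theta_k)\ge\eta_kJ(m(\theta_k))+\log\frac{\eta_{k+1}}{\eta_k}-C\eta_k(\varepsilon+\mathcal L_k+\eta_k).$$

Summing over $k<t$ and using Lemma 3, we get

$$\det(\Psi^t)'(\theta_0)\ge c'\,\eta_t\exp(I_t-C\varepsilon s_t). \tag{13}$$

Let $A\subset\mathcal U$ be compact. By Dini's theorem, $\mathcal L\circ\Psi^k\to0$ uniformly on $A$. Since $\min_A\mathcal L>0$, there is $k_0$ with $\Psi^k(A)\cap A=\emptyset$ for all $k\ge k_0$. By injectivity, no point lies in more than $k_0$ of the sets $\Psi^t(A)$. The change-of-variables formula gives

$$\int_A\sum_{t\ge0}\frac{\det(\Psi^t)'(\theta_0)}{(1+\|\theta_t\|)^{n+1}}\,d\theta_0\le k_0\int_{\mathbb R^n}\frac{dy}{(1+\|y\|)^{n+1}}<\infty .$$

The integrand is thus finite almost everywhere on $A$, and hence on $\mathcal U$. At such a point, (13) and $\|\theta_t\|\le\|\theta_0\|+\sqrt Ts_t$ imply

$$\sum_k\eta_k\exp(I_k-C\varepsilon s_k)\,(1+s_k)^{-n-1}<\infty .$$

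Given $t$, keep only the indices $k\ge t$ with $s_k\le s_t+1$. Their $\eta_k$ sum to at least one, and $I_k\ge I_t$ because $J\ge0$. It follows that $I_t\le C\varepsilon s_t+(n+1)\log(2+s_t)+O(1)$. $\square$

The next lemma says that a task is learned strictly faster when it is not next in line.

**Lemma 5.** *For cooperative prototypes there is $\kappa>0$, depending only on $X$, with the following property. For every list $P$ of $k-1<T$ distinct tasks there are numbers $v_P(i)$, $i\notin P$, such that every ranking $\omega$ beginning with $P$ satisfies*

$$\langle x_i,u^\omega\rangle=v_P(i)\ \text{ if }\ \omega(k)=i,\qquad \langle x_i,u^\omega\rangle\ge v_P(i)+\kappa\ \text{ otherwise.}$$

*Proof.* Write $R_{lj}=\langle q_l^\omega,x_{\omega(j)}\rangle$. For $l\le j$, the product $R_{ll}R_{lj}$ is an entry of the Schur complement of $K$ that eliminates the first $l-1$ tasks. This complement is the inverse of a principal submatrix of $H$. By (M), $R_{lj}>0$.

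Put $v_P(i)=\sum_{l<k}\langle q_l^\omega,x_i\rangle+\operatorname{dist}(x_i,\operatorname{span}\{x_a:a\in P\})$, which depends only on $P$ and $i$. If $i=\omega(j)$, then

$$\langle x_i,u^\omega\rangle-v_P(i)=\sum_{l=k}^jR_{lj}-\Big(\sum_{l=k}^jR_{lj}^2\Big)^{1/2}.$$

This is zero for $j=k$ and positive for $j>k$. Let $\kappa$ be the least of these finitely many positive values. $\square$

*Proof of Theorem 2.* Fix $\theta_0$ as in Lemma 4. Interpolate the iterates by $\theta(s)=\theta_t+(s-s_t)u(\theta_t)$ on $[s_t,s_{t+1})$. Write $m(s)=m(\theta(s))$, and let $\omega_s$ sort $m(s)$ increasingly, breaking ties by index.

By (4) and Theorem 1, $\|Q(X,m(s))\mathbf 1-u^{\omega_s}\|\le CJ(m(s))$. Both $Q$ and $J$ are Lipschitz by Lemma 1 and (5), and $\mathcal L(\theta(s))\le\mathcal L_t$ by convexity. With (8), we obtain for $s\in(s_t,s_{t+1})$

$$\|\dot\theta-u^{\omega_s}\|+\|\dot m-X^\top u^{\omega_s}\|\le r(s):=C\big(\varepsilon+\eta_t+\mathcal L_t+J(m(\theta_t))\big). \tag{14}$$

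By Lemmas 3 and 4, $\int_0^sr$ is small.

For a list $P$, let $B_P(s)$ be the measure of the times in $[0,s]$ at which the ranking does not begin with $P$. It vanishes for the empty list. We show that if $B_P$ is small and $P$ is incomplete, then $B_{(P,j)}$ is small for some $j\notin P$.

Let $\iota(s)$ be the first task of $\omega_s$ outside $P$. Among the values that $\iota$ takes at arbitrarily large times, choose $j$ with the largest $v_P(j)$. Then $v_P(\iota(s))\le v_P(j)$ for all large $s$. Consider the Lipschitz function

$$z(s)=m_j(s)-\min_{i\notin P}m_i(s)\ge0.$$

It has arbitrarily large zeros, and $\dot z=\dot m_j-\dot m_{\iota(s)}$ almost everywhere. For almost every large $s$ there are three cases.

- If $\iota(s)=j$, then $\dot z=0$.
- If $\iota(s)\ne j$ and $\omega_s$ begins with $P$, then $\dot z\ge\kappa-2r$ by Lemma 5 and (14).
- Otherwise $\omega_s$ does not begin with $P$, and $\dot z\ge-C$.

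Let $N(s)$ be the measure of the times in $[0,s]$ with $\iota\ne j$. Integration gives

$$\kappa N(s)\le z(s)+2\int_0^sr+CB_P(s)+O(1).$$

Hence $N\le f$ at every zero of $z$, for some $f(s)=C\varepsilon s+C'\log(2+s)$. For any $s$, let $\bar s\ge s$ be the next zero of $z$. Then $\iota\ne j$ on $[s,\bar s)$, so

$$N(s)=N(\bar s)-(\bar s-s)\le f(\bar s)-(\bar s-s).$$

If $C\varepsilon_0\le\frac12$, then $f'\le1$ at large times, and the right side is at most $f(s)$. So $N$ is small, and so is $B_{(P,j)}\le B_P+N$.

After $T$ steps we have a ranking $\omega$ with $B_\omega$ small. By (14), both $\|\theta(s)-su^\omega\|$ and $\|m(s)-sX^\top u^\omega\|$ are small. Since $s_t=\Theta(\log t)$ and $\|u^\omega\|=\sqrt T$, the stated estimate follows.

Finally, for small $\varepsilon_0$ we have $\omega_s=\omega$ at arbitrarily large times. This gives $\gamma_k^\omega\le\gamma_{k+1}^\omega+C\varepsilon$ for all $k<T$. There are finitely many rankings, so a small enough $\varepsilon_0$ forces $\omega$ to be consistent. $\square$

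*Proof of Corollary 1.* The limit of the margin follows from consistency and $\gamma_1^\omega=1$. Lemma 5 with the empty list gives $\gamma_T^\omega\ge1+\kappa$. The preceding proof shows that $\theta_t/s_t\to u^\omega$. Hence $\mathcal L^{\omega(k)}$ and $d_{\omega(k)}$ are both of the form $\exp(-(\gamma_k^\omega+o(1))s_t)$. By Lemma 2, $\eta_t=\exp(-(\gamma_T^\omega+o(1))s_t)$, so (12) gives $s_t\sim\log t/\gamma_T^\omega$. The dominance rate is within constant factors of $\max_id_i/\min_id_i$. $\square$

### B.3 THE EXAMPLES

*Proof of Proposition 1.* Both facts are standard (Dellacherie et al., 2014). In each case $K=K_0+aa^\top$ with $a>0$ entrywise, and

$$H=K_0^{-1}-\frac{yy^\top}{1+a^\top y},\qquad y=K_0^{-1}a,\qquad Ha=\frac{y}{1+a^\top y}.$$

In part 1, $K_0$ is diagonal, so $y>0$ and $H_{ij}<0$. In part 2, $a$ is a multiple of $\mathbf 1$, and $K_0$ is block diagonal with blocks given by smaller hierarchies. The displayed formulas show by induction that $H_{ij}<0$ and $H\mathbf 1>0$. In both parts $K_{ij}<K_{ii}$. All these inequalities are strict, so they survive small perturbations. $\square$

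*Proof of Theorem 3.* *Part 1.* Here $\lambda:=\sigma_{\min}(X)=\sqrt{1+(T-1)\rho}$ and $\|X\mathbf 1\|=\lambda\sqrt T$. By Lemma 3, $\eta_t\to0$ and $\sum_id_i(\theta_t)/\mathcal L_t\to1$. Then (11) gives $\mathcal L_t\le e^{-(\lambda-o(1))s_t}$, so $\langle x_i,\theta_t\rangle\ge(\lambda-o(1))s_t$ for every $i$. Summing over $i$ and using $\|\theta_t\|\le\|\theta_0\|+\sqrt Ts_t$ shows that $\cos\angle(\theta_t,X\mathbf 1)\to1$. This direction maximizes the average of the $\langle x_i,\cdot\rangle$ and makes them equal, so it maximizes the margin.

*Part 2.* Use the entries $R_{lk}$ from Lemma 5. By symmetry, $R_{lk}$ does not depend on $k$ for $k>l$. Hence $R_{kk}^2=R_{k,k+1}^2+R_{k+1,k+1}^2$, and

$$\gamma_{k+1}^\omega-\gamma_k^\omega=R_{k,k+1}+R_{k+1,k+1}-R_{kk}>0.$$

So $u^\omega$ determines $\omega$.

The reflection $F$ in the hyperplane $(x_i-x_j)^\perp$ swaps $x_i$ and $x_j$ and fixes the other prototypes. It therefore preserves $\mathcal U$ and commutes with $\Psi$. Applying the $\frac12$-Lipschitz bound of Lemma 3 to $\theta$ and $F\theta$ gives

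$$|\langle x_i-x_j,\Psi(\theta)-\theta\rangle|\le\tfrac12|\langle x_i-x_j,\theta\rangle|.$$

The order of the numbers $\langle x_i,\theta_t\rangle$ thus never changes, which identifies the ranking in Theorem 2.

*Part 3.* Put $\beta=\rho/(1-\rho)$. The projection of $\mu$ onto the span of $k$ prototypes has squared norm $k\beta/(1+k\beta)$. Taking differences, we obtain

$$\langle\mu,q_k^\omega\rangle=\sqrt{\frac{\beta}{(1+(k-1)\beta)(1+k\beta)}},\qquad R_{kk}^2=1-\rho+\frac{\rho}{1+(k-1)\beta}.$$

The sign is positive because $q_k^\omega$ is a positive multiple of $\sqrt\rho\,\mu^\perp+\sqrt{1-\rho}\,\xi_{\omega(k)}$, where $\mu^\perp$ is the residual of $\mu$ after projecting out the first $k-1$ prototypes. Moreover,

$$\gamma_k^\omega=R_{kk}+\sqrt\rho\sum_{l<k}\langle\mu,q_l^\omega\rangle,\qquad \langle x_0,u^\omega\rangle=\sqrt\rho\sum_{l\le T}\langle\mu,q_l^\omega\rangle .$$

Since $\sqrt\rho\,\langle\mu,q_l^\omega\rangle=\sqrt{1-\rho}/l+O(l^{-2})$, the two asymptotic formulas follow. Finally,

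$$\gamma_k^\omega-\langle x_0,u^\omega\rangle=\sqrt{1-\rho}\,\Big(1-\log\frac Tk\Big)+O(1/k).$$

The left side increases with $k$, so it changes sign at $k=T/e+O(1)$. $\square$
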